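# An Elementary Proof of the Duality Theorems for Convex and Monotone Spline Interpolants with Minimal Curvature

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note is concerned with the programs that select, among the convex or the monotone cubic $C^1$-splines through given points, the one of least curvature. Both have the following form.

**Program PA.**
$$\text{Minimize }\ \sum_{i=1}^n F_i(m_{i-1},m_i)\quad\text{subject to }\ (m_{i-1},m_i)\in W_i\quad(i=1,\dots,n).\tag{1.1}$$

The quadratic functions $F_i$ and the closed sets $W_i\subset R^2$ are specified in Section 2. Dietze and Schmidt [5] pair PA with the unconstrained

**Program DA.**
$$\text{Maximize }\ -\sum_{i=1}^n H_i^*(p_{i-1},-p_i)\quad\text{with }\ p_0=p_n=0,\tag{1.2}$$
where
$$H_i^*(\xi,\eta)=\sup\{\xi x+\eta y-F_i(x,y):(x,y)\in W_i\}.\tag{1.3}$$

They give $H_i^*$ in closed form and prove the following [5, Theorems 5 and 7]. Assume in the convex case that PA is feasible, and in the monotone case that the data increase strictly. Then both programs have solutions, their optimal values agree, and every solution of DA yields the solution of PA by the return formula
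$$(m_{i-1},m_i)=\nabla H_i^*(p_{i-1},-p_i)\qquad(i=1,\dots,n).\tag{1.4}$$
Both theorems, including the closed forms, are proved here under the original hypotheses (Theorems 4 and 6).

The convex case goes back to Burmeister, Hess, and Schmidt [2], who start from the Kuhn–Tucker conditions. The proof in [5] doubles the variables, invokes Fenchel's duality theorem in a version for stable functions, and verifies stability and a subdifferential condition. Duality for more general partially separable programs is treated in [12, 13]. Qi and Yang [11] give sufficient conditions for coercivity of the dual in the convex case.

The present proof uses no duality, multiplier, or separation theorem, and no theory of polyhedra. Its tools are compactness, elementary calculus, and the diagonalization of a symmetric matrix. It has three parts.

1. A telescoping sum reduces all the duality statements to the existence of a stationary point of the dual objective.
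2. In the monotone case one inequality provides such a point. In the convex case, where coercivity can fail, it is the limit of a sequence of regularized minimizers.
3. Both closed forms, whose proofs are sketched separately in [5], come from one maximization over the positive quadrant. The monotone case requires in addition only the distance from a point to a disc.

Several ingredients are familiar. The first part is the Lagrangian sufficiency argument (see Everett [6]) combined with the gradient formula for a maximum (Danskin [3]). That formula and the matching of slopes at a dual solution also occur in [5, Section 3]. Differentiable unconstrained duals are an established tool in constrained interpolation [4, 9], and it is standard that an interior point makes the dual coercive. Perturbing a function to produce nearly stationary points is also standard [1, Section 2.1], as is the eigenvector analysis of Tikhonov regularization. In Section 4 these last two devices take the place of the Frank–Wolfe theorem [7]. Everything needed from these sources is proved below.

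## 2. The Spline Problems

Let points $(x_i,y_i)$ with $0=x_0<\dots<x_n=1$ be given, and put
$$h_i=x_i-x_{i-1},\qquad \tau_i=\frac{y_i-y_{i-1}}{h_i},\qquad q(x,y)=x^2+xy+y^2 .$$
A cubic $C^1$-spline interpolant $s$ is determined by its slopes $m_i=s'(x_i)$. The integral $\int_0^1 s''(x)^2\,dx$ is the objective of PA with
$$F_i(x,y)=\frac4{h_i}\,q(x-\tau_i,\,y-\tau_i).\tag{2.1}$$
Convexity of $s$ corresponds to $W_i=K_i$ (Neuman [10]). For $\tau_i\ge0$, monotonicity corresponds to $W_i=E_i\cup D_i$ (Fritsch and Carlson [8]). Here
$$\begin{aligned}
K_i&=\{(x,y):2x+y\le3\tau_i\le x+2y\},\\
E_i&=\{(x,y):q(x,y)-6\tau_i(x+y)+9\tau_i^2\le0\},\\
D_i&=[0,3\tau_i]^2 .
\end{aligned}\tag{2.2}$$
These facts explain the programs and play no part in the proofs.

For both choices of $W_i$, problem (1.3) will be solved with the help of the following model problem on the quadrant $Q=[0,\infty)^2$.

**Proposition 1.** *For all real $a,b$, the function*
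$$g_{a,b}(u,v)=au+bv-\tfrac13q(u,v)$$
*has exactly one local maximizer $\bar z$ on $Q$. It is a global maximizer and is given by the following table.*

| Case | $\bar z$ | $g_{a,b}(\bar z)$ |
|---|---|---|
| $2a\ge b,\ 2b\ge a$ | $(2a-b,\ 2b-a)$ | $a^2-ab+b^2$ |
| $a\ge0,\ a\ge2b$ | $(\frac32a,\ 0)$ | $\frac34a^2$ |
| $b\ge0,\ b\ge2a$ | $(0,\ \frac32b)$ | $\frac34b^2$ |
| $a\le0,\ b\le0$ | $(0,0)$ | $0$ |

*Proof.* The four sectors cover the plane. The gradients of $g=g_{a,b}$ at the listed points are $(0,0)$, $(0,b-\frac a2)$, $(a-\frac b2,0)$, and $(a,b)$. Each has nonpositive components and is orthogonal to $\bar z$. Hence, for $z\in Q$ with $z\ne\bar z$,
$$g(z)-g(\bar z)=\nabla g(\bar z)\cdot z-\tfrac13q(z-\bar z)<0 .$$
By concavity, $g$ exceeds $g(z)$ on the open segment from $z$ to $\bar z$, so $z$ is not a local maximizer. ∎

## 3. Stationary Points of the Dual Program

For $m=(m_0,\dots,m_n)$ and $p=(p_1,\dots,p_{n-1})$, always with $p_0=p_n=0$, write
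$$F(m)=\sum_{i=1}^nF_i(m_{i-1},m_i),\qquad \Phi(p)=\sum_{i=1}^nH_i^*(p_{i-1},-p_i).$$
Thus DA asks for a minimizer of $\Phi$ on $R^{n-1}$.

**Proposition 2.** *Let $F_i$ be given by (2.1) and let $W_i$ be closed. Suppose that (1.3) has exactly one maximizer $z_i(w)$ for each $i$ and each $w=(\xi,\eta)$. Then the following hold.*

(a) *$H_i^*$ is continuously differentiable, and $\nabla H_i^*=z_i$.*

(b) *$F(m)\ge-\Phi(p)$ for every feasible $m$ and every $p$.*

(c) *A vector $p$ solves DA if and only if $\nabla\Phi(p)=0$. In that case PA has exactly one solution, this solution is given by (1.4), and the optimal values agree.*

*Proof.* (a) For all $z\in W_i$,
$$w\cdot z_i(w)-F_i(z_i(w))\ge w\cdot z-F_i(z).$$
Since $F_i$ grows quadratically, $z_i$ is bounded on bounded sets. If $w_k\to w$, the same inequality shows that each limit point of $z_i(w_k)$ is a maximizer for $w$. By uniqueness, $z_i$ is continuous. The assertion now follows from
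$$e\cdot z_i(w)\le H_i^*(w+e)-H_i^*(w)\le e\cdot z_i(w+e)\qquad(e\in R^2).$$

(b) For feasible $m$, definition (1.3) gives
$$F_i(m_{i-1},m_i)+H_i^*(p_{i-1},-p_i)\ge p_{i-1}m_{i-1}-p_im_i .$$
The right-hand sides add up to zero, which proves (b). Moreover, $F(m)=-\Phi(p)$ holds precisely when
$$(m_{i-1},m_i)=z_i(p_{i-1},-p_i)\qquad(i=1,\dots,n).\tag{3.1}$$

(c) A minimizer of $\Phi$ is stationary. Conversely, let $\nabla\Phi(p)=0$ and put $(\bar x_i,\bar y_i)=z_i(p_{i-1},-p_i)\in W_i$. By (a),
$$0=\partial\Phi/\partial p_i=\bar x_{i+1}-\bar y_i\qquad(i=1,\dots,n-1).$$
Therefore (3.1), which is (1.4), consistently defines a feasible $m$, and $F(m)=-\Phi(p)$. By (b), both $m$ and $p$ are optimal. Every solution of PA has this same value, so it satisfies (3.1) and equals $m$. ∎

For each spline problem it remains to solve (1.3) and to find a zero of $\nabla\Phi$.

## 4. Convex Spline Interpolation

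Let **Programs PC and DC** be PA and DA with the functions (2.1) and $W_i=K_i$.

**Proposition 3.** *For $W_i=K_i$, problem (1.3) always has exactly one maximizer, and*
$$H_i^*(\xi,\eta)=\tau_i(\xi+\eta)+\frac{h_i}{12}\cdot
\begin{cases}
\xi^2-\xi\eta+\eta^2&\text{for }\xi\le0,\ \eta\ge0,\\
(\xi-\eta/2)^2&\text{for }2\xi\le\eta\le0,\\
(\xi/2-\eta)^2&\text{for }0\le\xi\le2\eta,\\
0&\text{for }2\xi\ge\eta,\ \xi\ge2\eta .
\end{cases}\tag{4.1}$$

*Proof.* Omit the index $i$ and substitute
$$x=\tau-\frac h{36}(2u+v),\qquad y=\tau+\frac h{36}(u+2v).$$
This affine bijection turns the constraints into $u,v\ge0$. Since $q(-2u-v,\,u+2v)=3q(u,v)$, the objective becomes
$$\tau(\xi+\eta)+\frac h{36}\,g_{a,b}(u,v),\qquad a=\eta-2\xi,\quad b=2\eta-\xi .$$
The four rows of Proposition 1 give the four lines of (4.1), in the same order. ∎

Now let PC be feasible. By Proposition 2, $\Phi$ is continuously differentiable and bounded below. Hence, for $\varepsilon>0$, the function $\Phi(p)+\frac\varepsilon2|p|^2$ has a minimizer $p^\varepsilon$. Comparison with $p=0$ gives $\frac\varepsilon2|p^\varepsilon|^2\le\Phi(0)-\inf\Phi$, so that
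$$\nabla\Phi(p^\varepsilon)=-\varepsilon p^\varepsilon\to0\qquad(\varepsilon\to0).\tag{4.2}$$

On each sector in (4.1), $\nabla H_i^*$ is the gradient of a polynomial of degree at most two. By continuity this includes the boundary of the sector. Thus at every point $\nabla\Phi(p)=Mp-r$, where $M$ is symmetric and the pair $(M,r)$ belongs to a fixed finite list. Choose a sequence $\varepsilon\to0$ along which one pair serves for all $p^\varepsilon$. In coordinates with respect to an eigenbasis of $M$, with eigenvalues $\lambda_k$, the equation in (4.2) reads
$$(\lambda_k+\varepsilon)\,p_k^\varepsilon=r_k .$$
If $\lambda_k\ne0$, then $p_k^\varepsilon\to r_k/\lambda_k$. If $\lambda_k=0$, then the constant $r_k=\varepsilon p_k^\varepsilon$ tends to zero by (4.2), so $r_k=0$ and $p_k^\varepsilon=0$. Therefore $p^\varepsilon$ converges along this sequence, and by (4.2) its limit is a zero of $\nabla\Phi$.

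Proposition 2(c) now applies. It also shows, conversely, that PC is feasible whenever DC has a solution. This proves

**Theorem 4** ([2], [5, Theorem 5]). *Each of the programs PC and DC has a solution if and only if PC is feasible. In that case the optimal values agree, and every solution of DC yields the unique solution of PC by (1.4), with $H_i^*$ from (4.1).*

## 5. Monotone Spline Interpolation

Let **Programs PM and DM** be PA and DA with the functions (2.1) and $W_i=E_i\cup D_i$.

**Proposition 5.** *Let $\tau_i\ge0$ and $W_i=E_i\cup D_i$. Then problem (1.3) always has exactly one maximizer. With*
$$\sigma=12\tau_i/h_i,\qquad \rho=\sqrt{\xi^2-\xi\eta+\eta^2-\sigma(\xi+\eta)+\sigma^2},$$
*its value is given by*
$$\frac{12}{h_i}H_i^*(\xi,\eta)=
\begin{cases}
\sigma(\xi+\eta)+\xi^2-\xi\eta+\eta^2&\text{on }A\cup B,\\
\frac34(\xi+\sigma)^2-\sigma^2&\text{on }S_1,\\
\frac34(\eta+\sigma)^2-\sigma^2&\text{on }S_2,\\
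-\sigma^2&\text{on }T,\\
2\sigma(\xi+\eta+\rho-\sigma)&\text{elsewhere},
\end{cases}\tag{5.1}$$
*where*
$$\begin{aligned}
A&=\{-\sigma\le2\xi-\eta\le2\sigma,\ \ -\sigma\le2\eta-\xi\le2\sigma\},\\
B&=\{\rho\le\sigma\},\\
S_1&=\{\xi-2\eta\ge\sigma,\ \ |\xi|\le\sigma\},\\
S_2&=\{\eta-2\xi\ge\sigma,\ \ |\eta|\le\sigma\},\\
T&=\{\xi\le-\sigma,\ \ \eta\le-\sigma\}.
\end{aligned}$$

*Proof.* Put $(x,y)=\frac{h_i}{12}z$ with $z=(u,v)$, and measure distances in the inner product norm $\|z\|=\sqrt{q(z)}$. Then $D_i$ becomes $D=[0,3\sigma]^2$, and $E_i$ becomes the *disc* $E$ with center $c=(2\sigma,2\sigma)$ and radius $\sqrt3\,\sigma$. We have
$$\|z-c\|^2-3\sigma^2=\bigl(u+\tfrac v2-3\sigma\bigr)^2+\tfrac34v(v-4\sigma).$$
This is positive for $v<0$, and it equals $v(v-3\sigma)$ for $u=3\sigma$. By symmetry in $u$ and $v$,
$$E\cup D\subset Q,\qquad D\setminus E\subset[0,3\sigma)^2.\tag{5.2}$$

After multiplication by $12/h_i$, the objective in (1.3) is $f(z)=\xi u+\eta v-\frac13q(u-\sigma,v-\sigma)$. Expanding, or completing the square, gives
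$$f(z)=g_{\xi+\sigma,\,\eta+\sigma}(z)-\sigma^2=f_0-\tfrac13\|z-z_0\|^2,$$
where
$$z_0=(\sigma+2\xi-\eta,\ \sigma+2\eta-\xi),\qquad f_0=\sigma(\xi+\eta)+\xi^2-\xi\eta+\eta^2 .$$
Also $\|z_0-c\|^2=3\rho^2$.

Let $\bar z$ be the maximizer of $f$ on $Q$. Adding the condition $\bar z\in D$ to the four rows of Proposition 1 gives exactly the sets $A$, $S_1$, $S_2$, $T$. On these sets $\bar z$ is, by (5.2), the only maximizer on $E\cup D$, and the table gives the values in (5.1). On $B$ the unconstrained maximizer $z_0$ lies in $E$, so it is the only maximizer and the value is $f_0$.

For all other $(\xi,\eta)$ we have $\bar z\notin D$ and $\rho>\sigma$. Take any maximizer on the compact set $E\cup D$. If it lay in $D\setminus E$, then by (5.2) it would be a local maximizer on $Q$. It would therefore equal $\bar z$, contradicting $\bar z\notin D$. So it lies in the disc $E$, and it must be the unique point of $E$ nearest to $z_0$. Its distance from $z_0$ is $\sqrt3(\rho-\sigma)$, and the value is
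$$f_0-(\rho-\sigma)^2=2\sigma(\xi+\eta+\rho-\sigma).\qquad∎$$

Now let all $\tau_i$ be positive. Put $\delta=3\min_i\tau_i>0$ and $\gamma_i=\max_{D_i}F_i$, and write $t_+=\max(t,0)$. The four corners of $[0,\delta]^2$ lie in $D_i$. Inserting them in (1.3) gives
$$H_i^*(\xi,\eta)\ge\delta(\xi_++\eta_+)-\gamma_i .$$
Each of $p_1,\dots,p_{n-1}$ enters $\Phi$ once with each sign, so
$$\Phi(p)\ge\delta\sum_{i=1}^{n-1}|p_i|-\sum_{i=1}^n\gamma_i .$$
Hence $\Phi$, which is continuous by Proposition 2(a), attains its minimum. Proposition 2(c) then gives

**Theorem 6** ([5, Theorem 7]). *Let $\tau_1,\dots,\tau_n>0$. Then PM and DM both have solutions, and their optimal values agree. Every solution of DM yields the unique solution of PM by (1.4), with $H_i^*$ from (5.1).*
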